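\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ellone}{\textup{L1}}
\newcommand{\atv}{\textup{ATV}}
\newcommand{\itv}{\textup{ITV}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bh}{\bm h}
\newcommand{\bd}{\bm d}
\newcommand{\bs}{\bm s}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}

\begin{document}

\title{A calculus proof of the uniqueness conditions for\\ total variation-regularized reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

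\begin{abstract}
We consider the question of when an image is the only minimizer of $\|\D^T\cdot\|_1$ among all images with the same linear measurements. It is known that this happens exactly when a kernel condition holds and a strict dual certificate exists. Existing proofs obtain the certificate from linear programming duality, a separation theorem or subdifferential calculus. We give a short proof that needs none of these. The certificate is read off from the gradient of one explicit smooth function at a minimizer, and it is strict because $\sqrt{1+t^2}$ has slope strictly between $-1$ and $1$. No rank assumptions are made. The same argument shows that the corresponding conditions for isotropic total variation characterize sharp minimizers.
\end{abstract}

\section{Introduction}

Total variation (TV) regularization \cite{ROF} can recover a piecewise constant image from fewer measurements than the image has pixels. To find out how few suffice in computed tomography, J\o{}rgensen, Kruschel and Lorenz \cite{JKL} test whether a given image is the unique solution of its reconstruction problem. Their main theorem, \cite[Theorem~3.2]{JKL}, concerns anisotropic TV and, more generally, any regularizer $\|\D^T\cdot\|_1$. It says that uniqueness is equivalent to a kernel condition together with the existence of a dual certificate satisfying a strict inequality. Sufficiency is a short computation. The difficulty lies in producing the certificate from uniqueness alone.

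For the $\ell^1$-norm, sufficiency goes back to Fuchs \cite{Fuchs}, and the equivalence appears in \cite{Plumbley,GHS,ZYC} and, with a proof by separation, in \cite[Section~4.4]{FR}. For general $\D$, the theorem in \cite{JKL} builds on work of Haltmeier \cite{Haltmeier}, and the equivalence was also obtained by Zhang, Yan and Yin \cite{ZYY}. Both \cite{JKL} and \cite{ZYY} choose a basis of the null space, set up an auxiliary $\ell^\infty$-problem, derive its dual, bound the dual value and invoke strong duality. Gilbert \cite{Gilbert} gave a short proof for the $\ell^1$-norm and an extension to polyhedral gauges, and Kuske and Petra \cite{KP} carried out his approach for general $\D$. It rests on the theorem that a point is the unique minimizer of a polyhedral convex function exactly when zero is interior to the subdifferential there, followed by calculus rules for subdifferentials, affine hulls and relative interiors. The treatment of piecewise affine objectives by Mousavi and Shen \cite{MS} again uses strong duality, and the recent test of Nghia, Pham, Vo and Vu \cite{NPVV} uses subdifferential calculus and Gordan's theorem.

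The present note constructs the certificate directly. In the directional derivative of the objective we replace each $|t|$ by $\sqrt{1+t^2}$ and minimize over the null space. The stationarity equation is then the certificate equation, with the strict inequality included. Only three facts are used: a continuous function attains its minimum on a nonempty compact set, a derivative vanishes at a minimizer, and $(\ker\A)^\perp=\rg\A^T$.

The ingredients have precedents. The reduction to a null space inequality and the sufficiency argument are standard \cite{NDEG,ZYY,JKL}, and we reprove them for completeness. Obtaining multipliers by minimizing a smooth function is the idea behind the log-sum-exp proof of Gordan's theorem \cite[Section~2.2]{BL} and Rogers' construction of martingale measures \cite{Rogers}. The function $\sqrt{1+t^2}$ is a common smoothing of TV \cite{AV}. What is new, to our knowledge, is the use of this device to prove necessity in the uniqueness theorem.

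Section~\ref{sec:problems} fixes the regularization problems. Section~\ref{sec:unique} states the uniqueness conditions and proves them; the whole proof of the main theorem is in Section~\ref{sec:atv}. Section~\ref{sec:conclusion} summarizes what the argument saves.

\section{Sparse reconstruction problems}\label{sec:problems}

Let $\A\in\RR^{m\times n}$ with $m<n$ be a measurement matrix and let $\bx^*\in\RR^n$ be an image. We ask whether $\bx^*$ is the unique solution of
\begin{equation}\label{eq:problem}
\min_{\by} R(\by)\quad\text{subject to}\quad \A\by=\A\bx^*,
\end{equation}
that is, whether $R(\bx^*+\bh)>R(\bx^*)$ for every nonzero $\bh\in\ker\A$. Following \cite{JKL}, we name the problem after its regularizer:
\[
\ellone:\ R(\by)=\|\by\|_1,\qquad
\atv:\ R(\by)=\|\D^T\by\|_1=\sum_{i=1}^N|\bd_i^T\by|,\qquad
\itv:\ R(\by)=\sum_{i=1}^r\|(\Dop^T\by)_i\|_2 .
\]
Here $\D=[\bd_1,\dots,\bd_N]\in\RR^{n\times N}$ is any matrix, $\Dop:\RR^{r\times p}\to\RR^n$ is any linear map, $\Dop^T$ is its adjoint for the entrywise inner product, and $\bm Y_i$ is the $i$th row of $\bm Y\in\RR^{r\times p}$. Taking finite differences for $\D^T$ and $\Dop^T$ gives anisotropic and isotropic TV.

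\section{Necessary and sufficient conditions for uniqueness}\label{sec:unique}

For an index set $I$ with complement $I^c$, we write $\bv_I$ for the corresponding entries of a vector, $\D_I$ for the corresponding columns of a matrix, and $\D_I^T=(\D_I)^T$. We set $\sign(0)=0$. Empty sums and norms of empty vectors are zero.

\subsection{Conditions for \ellone{}}

We begin with the classical case.

\begin{theorem}[\cite{Plumbley,GHS,ZYC}]\label{thm:l1}
Let $I=\supp(\bx^*)$. The vector $\bx^*$ is the unique \ellone{} solution if and only if $\A_I$ is injective and some $\bw\in\RR^m$ satisfies $\A_I^T\bw=\sign(\bx^*)_I$ and $\|\A_{I^c}^T\bw\|_\infty<1$.
\end{theorem}

This is the next theorem with $\D$ the identity matrix, so that $\bv=\A^T\bw$. It is not used in the proof.

\subsection{Conditions for \atv{}}\label{sec:atv}

\begin{theorem}[{\cite[Theorem~3.2]{JKL}}; see also \cite{ZYY}]\label{thm:atv}
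Let $\A\in\RR^{m\times n}$ with $m<n$, let $\D\in\RR^{n\times N}$ and $\bx^*\in\RR^n$, and put $I=\supp(\D^T\bx^*)$. The vector $\bx^*$ is the unique minimizer of $\|\D^T\by\|_1$ subject to $\A\by=\A\bx^*$ if and only if
\begin{equation}\label{eq:kernel}
\ker\A\cap\ker\D_{I^c}^T=\{\bm 0\}
\end{equation}
and there are $\bv\in\RR^N$ and $\bw\in\RR^m$ with
\begin{equation}\label{eq:cert}
\D\bv=\A^T\bw,\qquad \bv_I=\sign(\D_I^T\bx^*),\qquad \|\bv_{I^c}\|_\infty<1.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bs=\sign(\D^T\bx^*)$ and
\[
g(\bh)=\sum_{i\in I}s_i\,\bd_i^T\bh+\sum_{i\notin I}|\bd_i^T\bh| .
\]
For $a\ne0$ we have $|a+b|\ge|a|+\sign(a)\,b$, with equality if $|b|\le|a|$. Hence $R(\bx^*+\bh)\ge R(\bx^*)+g(\bh)$, with equality for all sufficiently small $\bh$. Since $g(t\bh)=t\,g(\bh)$ for $t>0$, the vector $\bx^*$ is the unique minimizer if and only if
\begin{equation}\label{eq:positive}
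g(\bh)>0\quad\text{for all nonzero }\bh\in\ker\A .
\end{equation}

\emph{Sufficiency.} Assume \eqref{eq:kernel} and \eqref{eq:cert}, and let $\bh\in\ker\A$ be nonzero. Subtracting $\bv^T\D^T\bh=\bw^T\A\bh=0$ from $g(\bh)$ gives
\[
g(\bh)=\sum_{i\notin I}\bigl(|\bd_i^T\bh|-v_i\,\bd_i^T\bh\bigr)>0,
\]
because $|v_i|<1$ for every $i\notin I$ and, by \eqref{eq:kernel}, $\bd_i^T\bh\ne0$ for some $i\notin I$.

\emph{Necessity.} Assume \eqref{eq:positive}. If $\bh$ lies in both kernels in \eqref{eq:kernel}, then $g(\bh)+g(-\bh)=0$, which forces $\bh=\bm0$. To obtain \eqref{eq:cert}, consider the smooth function
\begin{equation}\label{eq:G}
G(\bh)=\sum_{i\in I}s_i\,\bd_i^T\bh+\sum_{i\notin I}\sqrt{1+(\bd_i^T\bh)^2}.
\end{equation}
Let $c>0$ be the minimum of $g$ on the unit sphere of $\ker\A$. On $\ker\A$ we have $G(\bh)\ge g(\bh)\ge c\|\bh\|_2$, so $G$ attains its minimum over $\ker\A$ at some point $\bar\bh$. There the gradient is orthogonal to $\ker\A$, that is, $\nabla G(\bar\bh)=\A^T\bw$ for some $\bw$. Differentiating \eqref{eq:G} gives $\nabla G(\bar\bh)=\D\bv$, where
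\begin{equation}\label{eq:v}
v_i=s_i\quad(i\in I),\qquad\quad
v_i=\frac{\bd_i^T\bar\bh}{\sqrt{1+(\bd_i^T\bar\bh)^2}}\in(-1,1)\quad(i\notin I).
\end{equation}
This is \eqref{eq:cert}.
\end{proof}

A pair $(\bv,\bw)$ satisfying \eqref{eq:cert} is called a \emph{dual certificate}. No smoothing parameter has to be sent to zero to find it, since $G$ is not used to approximate the solution. All that matters is that $\sqrt{1+t^2}$ lies above $|t|$ and has derivative in $(-1,1)$.

As a by-product, the two conditions of the theorem merge into one. Call $\bar\bh\in\ker\A$ \emph{stationary} if $\nabla G(\bar\bh)$ is orthogonal to $\ker\A$.

\begin{corollary}\label{cor:stationary}
The vector $\bx^*$ is the unique \atv{} solution if and only if there is exactly one stationary point.
\end{corollary}

\begin{proof}
A stationary point yields a certificate through \eqref{eq:v}, and it stays stationary when an element of $\ker\A\cap\ker\D_{I^c}^T$ is added. So if there is exactly one, both \eqref{eq:kernel} and \eqref{eq:cert} hold.

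Conversely, let $\bx^*$ be the unique solution. We have seen that a stationary point exists. If $\bh$ and $\bh'$ are stationary and $\varphi(t)=t/\sqrt{1+t^2}$, then
\[
0=\bigl(\nabla G(\bh)-\nabla G(\bh')\bigr)^T(\bh-\bh')
=\sum_{i\notin I}\bigl(\varphi(\bd_i^T\bh)-\varphi(\bd_i^T\bh')\bigr)\bigl(\bd_i^T\bh-\bd_i^T\bh'\bigr).
\]
As $\varphi$ is strictly increasing, $\D_{I^c}^T(\bh-\bh')=\bm0$, and \eqref{eq:kernel} gives $\bh=\bh'$.
\end{proof}

\subsection{Conditions for \itv{}}

The construction of the certificate did not use that $g$ is piecewise linear, so it carries over to \itv{}. We call $\bx^*$ a \emph{sharp} solution of \eqref{eq:problem} if there is $c>0$ such that $R(\bx^*+\bh)\ge R(\bx^*)+c\|\bh\|_2$ for all $\bh\in\ker\A$. A sharp solution is unique, so the following statement contains the sufficient conditions of \cite[Theorem~3.4]{JKL}. The characterization of sharpness by conditions of this kind is due to Fadili, Nghia and Tran \cite[Section~4]{FNT}.

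\begin{theorem}\label{thm:itv}
Let $I=\{i:(\Dop^T\bx^*)_i\ne\bm0\}$, let $\bm U_i=(\Dop^T\bx^*)_i/\|(\Dop^T\bx^*)_i\|_2$ for $i\in I$, and let $S=\{\bh:(\Dop^T\bh)_i=\bm0\text{ for all }i\notin I\}$. The vector $\bx^*$ is a sharp \itv{} solution if and only if $\A$ is injective on $S$ and there are $\bm Y\in\RR^{r\times p}$ and $\bw\in\RR^m$ with
\[
\Dop\bm Y=\A^T\bw,\qquad \bm Y_i=\bm U_i\quad(i\in I),\qquad \|\bm Y_i\|_2<1\quad(i\notin I).
\]
\end{theorem}

\begin{proof}
Now put
\[
g(\bh)=\sum_{i\in I}\langle\bm U_i,(\Dop^T\bh)_i\rangle+\sum_{i\notin I}\|(\Dop^T\bh)_i\|_2 .
\]
The Cauchy--Schwarz inequality gives $R(\bx^*+\bh)\ge R(\bx^*)+g(\bh)$. Since the Euclidean norm is differentiable away from zero, $(R(\bx^*+t\bh)-R(\bx^*))/t\to g(\bh)$ as $t\downarrow0$. Thus $\bx^*$ is sharp exactly when $g(\bh)\ge c\|\bh\|_2$ on $\ker\A$ for some $c>0$. By homogeneity and compactness of the unit sphere, this is equivalent to \eqref{eq:positive}.

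If the conditions hold and $\bh\in\ker\A$ is nonzero, then $\langle\bm Y,\Dop^T\bh\rangle=\bw^T\A\bh=0$ and $\bh\notin S$, so
\[
g(\bh)=\sum_{i\notin I}\bigl(\|(\Dop^T\bh)_i\|_2-\langle\bm Y_i,(\Dop^T\bh)_i\rangle\bigr)>0 .
\]

Conversely, assume \eqref{eq:positive}. On $S$ we have $g(\bh)+g(-\bh)=0$, so $S\cap\ker\A=\{\bm0\}$. The smooth function
\[
G(\bh)=\sum_{i\in I}\langle\bm U_i,(\Dop^T\bh)_i\rangle+\sum_{i\notin I}\sqrt{1+\|(\Dop^T\bh)_i\|_2^2}
\]
satisfies $G(\bh)\ge g(\bh)\ge c\|\bh\|_2$ on $\ker\A$ and therefore has a minimizer $\bar\bh$ there. Then $\A^T\bw=\nabla G(\bar\bh)=\Dop\bm Y$ for some $\bw$, where $\bm Y_i=\bm U_i$ for $i\in I$ and
\[
\bm Y_i=\frac{(\Dop^T\bar\bh)_i}{\sqrt{1+\|(\Dop^T\bar\bh)_i\|_2^2}}\qquad(i\notin I).
\]
The latter rows have norm less than one.
\end{proof}

It is suggested in \cite[Section~6.3]{JKL} that these conditions may also be necessary for uniqueness. However, unique solutions of group sparsity problems need not be sharp \cite{FNT}, and this already happens for the isotropic TV of a $2\times2$ image. With forward differences and Neumann boundary conditions,
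\[
R(\by)=\sqrt{(y_{12}-y_{11})^2+(y_{21}-y_{11})^2}+|y_{22}-y_{12}|+|y_{22}-y_{21}| .
\]
Under the three measurements $y_{12}=1$, $y_{21}=-1$ and $y_{22}=0$ this equals $2+\sqrt{2+2y_{11}^2}$. The minimizer $y_{11}=0$ is unique but not sharp, so the conditions fail for it.

\section{Conclusion}\label{sec:conclusion}

The hard direction of the \atv{} uniqueness theorem follows from minimizing the single function \eqref{eq:G} over $\ker\A$. Uniqueness makes this function coercive, stationarity gives the certificate equation, and the slope of $\sqrt{1+t^2}$ gives the strict inequality. Compared with \cite{JKL,ZYY}, this step replaces the null space basis, the auxiliary pair of linear programs and the strong duality theorem. Compared with \cite{Gilbert,KP}, it replaces the polyhedral uniqueness criterion and the calculus of subdifferentials and relative interiors.

The argument also isolates the difference between the two kinds of TV. In both cases the conditions express positivity of the directional derivative $g$ on the null space. For \atv{} the objective equals $R(\bx^*)+g(\bh)$ for small $\bh$, so uniqueness forces this positivity. For \itv{}, curvature alone can make a solution unique.

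\end{document}
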